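\documentclass[a4paper]{amsart}
\usepackage{mathtools,amssymb,bm,enumerate}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\dd}{\,\mathrm d}

\title[Oversampling for polynomial least squares]{Sharp Oversampling Rates for Polynomial Least Squares with Uniform Samples in Domain Adaptation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider weighted least squares in an $m$-dimensional space of algebraic polynomials on $[0,1]^d$. The $n$ sample points are independent and uniform, and a target density $\beta$ provides both the error norm and the weights. For $\beta\equiv1$, stability requires quadratic oversampling. We determine how much can be saved with other targets.

For $d=1$ and every fixed $\beta$, the sample sizes $n_m$ needed to keep the smallest singular value of the normalized least squares matrix away from zero satisfy $\sum_m m\log^2(m)/n_m^2<\infty$. This test is sharp for monotone oversampling rates. In particular, no target is stable for all $m$ with $O(m\log^{3/2}m)$ samples, while suitable targets are stable with $O(m\log^{3/2}m\,\log\log m)$.

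For tensor product polynomials in any fixed dimension and targets with $\log\beta\in L_p$, $0<p<\infty$, the critical sample size is $m^{1+p/(2d+p)}$. Every larger exponent suffices for some fixed target of this class. With a smaller exponent, every method amplifies Gaussian noise superpolynomially, for every target of the class.
\end{abstract}

\maketitle

\section{Introduction}

Let a function $f$ on $D=[0,1]^d$ be given by values
\[
 \bm y=(f(\bm x^1)+\varepsilon_1,\dots,f(\bm x^n)+\varepsilon_n)^{\mathsf T}
\]
at independent points drawn from the source measure $\mathrm d\varrho_S=\mathrm d\bm x$. We want to approximate $f$ in $L_2(\varrho_T)$, where the target measure $\mathrm d\varrho_T=\beta\dd\bm x$ has a probability density $\beta$. Building on \cite{CDL13,CM17}, Bartel \cite{Bartel} proved error bounds with high probability for least squares with the weights $\beta(\bm x^i)$. He applied them to polynomials on $[0,1]$ with two targets. The Lebesgue target leads to quadratic oversampling, cf.\ \cite{MNST14,XZ24}, and for the Chebyshev target the hypothesis of the bounds is never met. He therefore turned to Sobolev eigenbases, for which logarithmic oversampling is enough.

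We keep the polynomials and the uniform samples, and ask what the best targets achieve. There are two answers.
\begin{itemize}
\item On the interval, with no condition on the target, the oversampling factor can be brought down to slightly more than $\log^{3/2}m$, and no further. No fixed target makes polynomials as cheap as the Sobolev bases.
\item On the cube, if the shift is limited by $\log\beta\in L_p$, the best exponent is $1+p/(2d+p)$. This lower bound holds for every reconstruction method.
\end{itemize}

To state the results, let $\Pi_k$ be the univariate polynomials of degree less than $k$ and let $V_m=\Pi_k^{\otimes d}$ with $m=k^d$. For an integrable weight $w\ge0$ with $\int w>0$ put
\[
 \|g\|_w^2=\int_D|g|^2w\dd\bm x,\quad
 N_w(V_m,\bm x)=\sup_{0\ne g\in V_m}\frac{|g(\bm x)|^2}{\|g\|_w^2},\quad
 K_m(w)=\|wN_w(V_m,\cdot)\|_\infty .
\]
The Christoffel function $N_w$ equals $\sum_i|\eta_i|^2$ for every orthonormal basis $(\eta_i)$ of $V_m$. Thus $K_m(w)\ge m$. Moreover, $K_m(w)$ increases with $m$ and does not change when $w$ is multiplied by a constant. The squared smallest singular value of the normalized least squares matrix is
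\[
 \lambda_{m,n}(\beta)=\min_{g\in V_m,\ \|g\|_\beta=1}\ \frac1n\sum_{i=1}^n\beta(\bm x^i)|g(\bm x^i)|^2 .
\]
The matrix Chernoff inequality gives, cf.\ \cite[Lemma~3.1]{Bartel},
\begin{equation}\label{eq:chernoff}
 n\ge10K_m(\beta)(\log m+t)\quad\Longrightarrow\quad
 \PP\big(\lambda_{m,n}(\beta)\ge\tfrac12\big)\ge1-e^{-t}.
\end{equation}
The error bound \cite[Thm.~1.1]{Bartel} has the same hypothesis, and its noise term has order $\|\beta\|_\infty m/n$. For the Lebesgue target, $K_m(1)=m^2$. Our main result is the following.

\begin{theorem}[Arbitrary targets]\label{thm:interval}
Let $d=1$.
\begin{enumerate}[\upshape(i)]
\item Let $\beta$ be any probability density and $0<\alpha\le1/2$. Let $n_m$ be the least $n$ with $\PP(\lambda_{m,n}(\beta)\ge\alpha)\ge\alpha$. Then
\[
 \sum_{m\ge1}\frac{m\log^2m}{n_m^2}<\infty
 \qquad\text{and}\qquad
 \sum_{m\ge1}\frac{m}{K_m(\beta)^2}<\infty .
\]
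\item Let $\Phi\colon\mathbb N\to(0,\infty)$ be nondecreasing with $\sum_m1/(m\Phi(m)^2)<\infty$, and let $0<\delta<1/2$. There is a probability density $\beta\le1+\delta$, positive and continuous on $(0,1)$ and constant on $[\delta,1-\delta]$, such that
\[
 K_m(\beta)\le m\Phi(m)\quad\text{for all large }m .
\]
\end{enumerate}
\end{theorem}

If $n=O(m\log^{3/2}m)$, then by (i) $\lambda_{m,n}(\beta)$ tends to zero in probability along a subsequence, whatever $\beta$ is. By (ii) and \eqref{eq:chernoff}, $O(m\log^{3/2}m\,\log\log m)$ samples suffice for a target whose noise factor $\|\beta\|_\infty$ is as close to one as we like. It matters here that one target serves all $m$: a target chosen for a single $m$ can have $K_m=O(m)$, cf.\ Lemma~\ref{lem:taper}.

The best targets in (ii) are extremely small near the boundary. To limit this effect we set, for $0<p<\infty$,
\[
 \mathcal D_p(\beta)=\int_D|\log\beta|^p\dd\bm x
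 \qquad\text{and}\qquad
 \gamma_*=\frac{p}{2d+p}.
\]
Note that $\mathcal D_1(\beta)$ is finite exactly when the Kullback--Leibler divergence $\mathrm{KL}(\varrho_S\|\varrho_T)$ is finite.

\begin{theorem}[Targets with $\log\beta\in L_p$]\label{thm:cube}
Let $d\ge1$, $0<p<\infty$, and $\delta>0$.
\begin{enumerate}[\upshape(i)]
\item For every $\gamma>\gamma_*$ there is a probability density $\beta\le1+\delta$ with $\mathcal D_p(\beta)\le\delta$ and $K_m(\beta)=O(m^{1+\gamma})$.
\item With $c,C>0$ depending only on $d,p,\delta$, we have for all $m=k^d$
\[
 c\,m^{1+\gamma_*}\le\inf\{K_m(\beta):\mathcal D_p(\beta)\le\delta\}\le C\,m^{1+\gamma_*},
\]
where the infimum is over probability densities.
\end{enumerate}
\end{theorem}

\begin{theorem}[Lower bound for all methods]\label{thm:methods}
For $d,p,\delta$ as above there are $c>0$ and $m_0$ with the following property. Let $\mathcal D_p(\beta)\le\delta$, $m=k^d\ge m_0$, and $n\le c\,m^{1+\gamma_*}$. Let the noise be independent $\mathcal N(0,\sigma^2)$. Then for every estimator $\hat f$ there is $f\in V_m$, fixed before sampling, such that with probability at least $0.9$
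\[
 \|f-\hat f\|_\beta^2\ge\sigma^2\exp\big(c\,m^{2/(2d+p)}\big).
\]
\end{theorem}

For finite Kullback--Leibler divergence the exponent is $4/3$ on the interval and $1+1/(2d+1)$ on the cube. Since $K_m$ is multiplicative, product targets cannot go below $4/3$ in any dimension.

Two limitations should be kept in mind. All errors are measured in $L_2(\varrho_T)$, which discounts a boundary layer. Further, Theorem~\ref{thm:interval}(i) is proved only for $d=1$, and it concerns the matrix with weights $\beta(x^i)$ rather than arbitrary methods.

The closest earlier results are the following.
\begin{itemize}
\item Levin and Lubinsky \cite{LL94} found the order of the Christoffel function for regular log-concave weights on an interval. Their estimates already give near-linear $K_m$ for particular weights, such as $\exp(-\exp((x(1-x))^{-a}))$. Theorem~\ref{thm:interval}(ii) is an elementary variant for prescribed $\Phi$. The new points are the lower bound for all densities, without regularity, and the multivariate exponent.
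\item Cohen et al.\ \cite{CLMMPS15} showed that the coherence of a single matrix can be reduced by down-weighting few of its rows. Those weights depend on the matrix and may vanish.
\item The instability of polynomials in unweighted norms is treated in \cite{CR92,PTK11,APS19,XZ24}. Theorem~\ref{thm:methods} uses the same mechanism, a polynomial vanishing at all samples near the boundary.
\end{itemize}

Section~\ref{sec:tools} provides two lemmas on logarithmic energy, from which we derive Theorem~\ref{thm:interval}(i) in Section~\ref{sec:lower}. Section~\ref{sec:cube} contains the constructions and the lower bounds on the cube. The calculations for the univariate weight are in Appendix~\ref{app:taper}.

\section{Tools from potential theory}\label{sec:tools}

For bounded, compactly supported functions $\phi,\psi$ on $\mathbb R$ we write
\[
 U^\phi(z)=\int\log\frac1{|z-y|}\,\phi(y)\dd y,\qquad
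 I(\phi,\psi)=\int U^\phi\psi\dd x,\qquad I(\phi)=I(\phi,\phi).
\]
The potential $U^\phi$ is continuous on $\mathbb C$. We use two classical facts, cf.\ \cite[Chapters~I and~II]{ST97}. First, $I(\phi)\ge0$ if $\int\phi=0$. Second, if $0\ne\phi\ge0$ and $U^\phi\le M$ on the support of $\phi$, then $U^\phi\le M$ on $\mathbb C$ (maximum principle). Further, moving the mass as close to $z$ as possible shows that
\begin{equation}\label{eq:bathtub}
 0\le\phi\le R,\quad\int\phi=\mu\qquad\Longrightarrow\qquad U^\phi\le\mu\log(2eR/\mu).
\end{equation}
From now on, density means probability density. An equilibrium measure has constant potential on its support, but it cannot have a bounded density. The first lemma quantifies this.

\begin{lemma}\label{lem:edge}
There is $c_0>0$ such that every density $\omega\le L$ on $[0,2]$ satisfies
\[
 \max_{\mathbb C}U^\omega-I(\omega)\ge c_0L^{-2}.
\]
\end{lemma}

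\begin{proof}
Put $u=\max U^\omega-U^\omega\ge0$. We have to bound $\int u\omega$ from below. Let $\mu=c_1/L$ with a small absolute constant $c_1<1/2$, and choose $a\in(0,2)$ with $\int_0^a\omega=\mu$.

Let $G$ be the Green function of the complement of $J=[a,a+2]$ in the Riemann sphere. The function
\[
 u(z)-G(z,\infty)+\int_0^aG(z,y)\omega(y)\dd y
\]
is harmonic on $\mathbb C\setminus J$, bounded near infinity, and has nonnegative lower limits on $J$. Hence it is nonnegative.

The map $\psi(z)=(a-z)/(a+2-z)$ sends the complement of $J$ onto $\mathbb C\setminus(-\infty,0]$. For $x,y\in[0,a)$, $s=\psi(x)$, and $t=\psi(y)$, this gives
\[
 G(x,y)=\log\frac{\sqrt s+\sqrt t}{|\sqrt s-\sqrt t|},\qquad
 G(x,\infty)=\log\frac{1+\sqrt s}{1-\sqrt s}\ge2\sqrt s .
\]
Since $|\psi'|\ge1/8$ on $[0,a]$, the image of $\omega\one_{[0,a]}$ under $\psi$ is bounded by $8L$. By H\"older's inequality and scaling,
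\begin{align*}
 u(x)&\ge2\sqrt s-\mu^{2/3}\Big(8L\int_0^\infty\log^3\frac{\sqrt s+\sqrt t}{|\sqrt s-\sqrt t|}\dd t\Big)^{1/3}\\
 &=2\sqrt s-C\mu^{2/3}(Ls)^{1/3}
\end{align*}
with a finite absolute constant $C$. Thus $u(x)\ge\sqrt s$ whenever $s\ge C^6\mu^4L^2$. If $16C^6c_1^3\le1$, this covers all $s\ge\mu/(16L)$. These points carry mass at least $\mu/2$, so
\[
 \int u\omega\ge\frac\mu2\sqrt{\frac{\mu}{16L}}=\frac{c_1^{3/2}}{8L^2}.\qedhere
\]
\end{proof}

Now fix a density $\beta$ on $[0,1]$. For densities $\phi$ on $[0,1]$, both $I(\phi)$ and $H(\phi)=\int\phi\log(\phi/\beta)$ are well defined in $[0,\infty]$. We set
\begin{equation}\label{eq:F}
 F(t)=\inf_\phi\big(tI(\phi)+H(\phi)\big),\qquad t>0 .
\end{equation}
Testing with a normalized truncation of $\beta$ shows that $F$ is finite. It is also nondecreasing and concave.

The next lemma says that weighted Christoffel functions nearly attain this infimum. It is a form of the mean-field approximation for orthogonal polynomial ensembles, cf.\ \cite{BPS95}, which needs no regularity of $\beta$.

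\begin{lemma}\label{lem:meanfield}
Let $w=\beta\one_E$ for a measurable set $E$, and let $r\in\mathbb N$ and $\kappa>0$. Suppose that $\|g\|_w^2\ge\kappa\|g\|_\beta^2$ on $\Pi_r$ and that $\rho=wN_w(\Pi_r,\cdot)\le R$. Then $\nu=\rho/r$ satisfies
\[
 rI(\nu)+H(\nu)\le F(r)+\log(2eR/\kappa).
\]
\end{lemma}

\begin{proof}
Let $\Delta=\prod_{i<j}(x_i-x_j)$ and $Z(v)=\int_{[0,1]^r}\Delta^2\prod_iv(x_i)\dd\bm x$. This is $r!$ times the Gram determinant of the monomials, so $Z(w)\ge\kappa^rZ(\beta)$. Jensen's inequality for $\phi^{\otimes r}$ gives $\log Z(\beta)\ge-r(r-1)I(\phi)-rH(\phi)$ for every density $\phi$. Therefore
\begin{equation}\label{eq:Zlower}
 \log Z(w)\ge r\log\kappa-rF(r).
\end{equation}

Let $\mathcal K(x,y)=\sqrt{w(x)w(y)}\sum_{i<r}\eta_i(x)\eta_i(y)$, where $\eta_i$ are the orthonormal polynomials of $w$. The density $\Psi=\Delta^2\prod_iw(x_i)/Z(w)$ has marginals $\nu$ and two-point correlation function $\rho(x)\rho(y)-\mathcal K(x,y)^2$, cf.\ \cite[Chapter~5]{Deift}. Where $\rho(x)>0$, the function $\mathcal K(x,\cdot)^2/\rho(x)$ is a density bounded by $R$. Hence \eqref{eq:bathtub} yields
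\[
 \int\Psi\log\Delta^2=-r^2I(\nu)+\iint\mathcal K(x,y)^2\log\frac1{|x-y|}\dd x\dd y
 \le-r^2I(\nu)+r\log(2eR).
\]
On $\{\nu>0\}$ we have $w=\beta$, and $\log(\nu/\beta)$ is bounded there. Since relative entropy is nonnegative,
\[
 0\le\int\Psi\log\frac{\Psi}{\nu^{\otimes r}}=\int\Psi\log\Delta^2-rH(\nu)-\log Z(w).
\]
Together with \eqref{eq:Zlower}, the last two displays prove the claim.
\end{proof}

\section{Lower bound for least squares}\label{sec:lower}

We show that stability with $Lk\log k$ samples forces the slope of $F$ to drop by about $L^{-2}$ near $t=k$. The total drop is finite, which gives the series in Theorem~\ref{thm:interval}(i).

The argument examines the increment of the weighted Christoffel function between the degrees $k$ and $2k$. That this increment should resemble an equilibrium measure is suggested by the formula of Buyarov and Rakhmanov \cite{BR99}.

In this section $d=1$ and constants depend only on $\alpha$. In the three lemmas, $k$ is a power of two, sufficiently large in terms of $\alpha$, and
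\begin{equation}\label{eq:good}
 n\coloneqq n_{2k}\le k^{21/20}.
\end{equation}
Note that $n\ge2k$. We first remove a set which is unlikely to be sampled.

\begin{lemma}\label{lem:truncate}
There is a weight $w=\beta\one_E$ with $\|g\|_w^2\ge\frac{\alpha^2}{2}\|g\|_\beta^2$ on $\Pi_{2k}$ and $wN_w(\Pi_{2k},\cdot)\le k^3$, such that the event
\begin{equation}\label{eq:stable}
 \frac1n\sum_{i=1}^nw(x^i)|g(x^i)|^2\ge\alpha\|g\|_w^2\quad\text{for all }g\in\Pi_{2k}
\end{equation}
has probability at least $\alpha/2$.
\end{lemma}

\begin{proof}
Let $E=\{\beta N_\beta(\Pi_{2k},\cdot)\le4kn/\alpha\}$. Its complement has measure at most $\alpha/(2n)$, because $\int\beta N_\beta=2k$. So with probability at least $\alpha/2$, all samples lie in $E$ and $\lambda_{2k,n}(\beta)\ge\alpha$. On this event the left side of \eqref{eq:stable} is at least $\alpha\|g\|_\beta^2\ge\alpha\|g\|_w^2$. Taking its expectation for fixed $g$ gives the norm inequality. Hence $wN_w\le8kn/\alpha^3\le k^3$.
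\end{proof}

With this weight let $\rho_r=wN_w(\Pi_r,\cdot)$ and
\[
 \nu=\frac{\rho_k}{k},\qquad
 \omega=\frac{\rho_{2k}-\rho_k}{k},\qquad
 \nu'=\frac{\rho_{2k}}{2k}=\frac{\nu+\omega}{2}.
\]
These are densities bounded by $k^2$. By Lemma~\ref{lem:meanfield},
\begin{equation}\label{eq:nearmin}
 \begin{aligned}
 kI(\nu)+H(\nu)&\le F(k)+C\log k,\\
 2kI(\nu')+H(\nu')&\le F(2k)+C\log k .
 \end{aligned}
\end{equation}

Stability gives a much better bound for the local averages of $\omega$. We combine a coupon collector argument with the standard comparison between the Christoffel function and the zeros of orthogonal polynomials, cf.\ \cite{Simon09}.

\begin{lemma}\label{lem:density}
Put $A=\lceil4/\alpha\rceil$, $L=2+60An/(k\log k)$, and $h=k^{-1/3}$. Then $\int_J\omega\le Lh$ for every interval $J$ of length $h$.
\end{lemma}

\begin{proof}
For $g\in\Pi_{2k}$ write $xg=Tg+Rg$, where $Tg$ is the $L_2(w)$-projection of $xg$ onto $\Pi_{2k}$. The operator $T$ is self-adjoint, with eigenvalues $z_i\in[0,1]$ and orthonormal eigenvectors $e_i$. The operator $R$ has rank and norm at most one. Therefore
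\begin{equation}\label{eq:HS}
 \sum_i\|(x-z_i)e_i\|_w^2=\sum_i\|Re_i\|_w^2\le1 .
\end{equation}

Partition $\mathbb R$ into half-open cells of length $\ell=\log k/(20An)$. For a cell $Q$ with centre $x_Q$, let $Q^*$ be the concentric half-open interval of length $A\ell$, and let
\[
 W_Q=\operatorname{span}\{e_i:z_i\in Q\}\cap\ker R .
\]
If $Q$ contains $M$ eigenvalues, then $\dim W_Q\ge M-1$. For $g\in W_Q$ we have $\|(x-x_Q)g\|_w=\|(T-x_Q)g\|_w\le\frac\ell2\|g\|_w$, and so
\begin{equation}\label{eq:local}
 \int_{[0,1]\setminus Q^*}|g|^2w\le A^{-2}\|g\|_w^2 .
\end{equation}

\textbf{Step 1.} No cell contains more than $k^{1/4}$ eigenvalues. Suppose that $Q$ does, and let $M'=\dim W_Q$. The expected number of samples in $Q^*$ is at most $\log k$. So with probability $1-o(1)$ there are at most $M'/2$ of them, and a subspace of $W_Q$ of dimension at least $M'/2$ vanishes at all of them. If also \eqref{eq:stable} holds, the form
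\[
 g\mapsto\frac1n\sum_{x^i\notin Q^*}w(x^i)|g(x^i)|^2
\]
has trace at least $\alpha M'/2$ on $W_Q$. By \eqref{eq:local}, its expected trace is at most $A^{-2}M'$. Markov's inequality bounds the probability of \eqref{eq:stable} by $2/(\alpha A^2)+o(1)<\alpha/2$, a contradiction.

\textbf{Step 2.} At most $k^{1/4}$ cells contain two or more eigenvalues. Otherwise select at least $k^{1/4}/A$ such cells with disjoint $Q^*$, and a unit vector $g_Q\in W_Q$ for each. Let $X$ count the selected cells for which $Q^*$ contains no sample. Each of these events has probability at least $(1-A\ell)^n\ge k^{-1/10}$, and they are negatively correlated. Hence $\operatorname{Var}X\le\EE X\to\infty$, and $X\ge\frac12\EE X$ with probability $1-o(1)$.

Let $Y$ count those among the $X$ cells for which $g_Q$ satisfies the inequality in \eqref{eq:stable}. Given that $Q^*$ is empty, the samples are uniform on a set of measure at least $1/2$. By \eqref{eq:local}, the left side of \eqref{eq:stable} for $g_Q$ then has conditional mean at most $2A^{-2}$. Thus $\EE Y\le2\EE X/(\alpha A^2)$. On the event \eqref{eq:stable} we have $Y=X$. Its probability is therefore at most $4/(\alpha A^2)+o(1)<\alpha/2$, again a contradiction.

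\textbf{Step 3.} By the first two steps, the interval of length $3h$ concentric with $J$ contains at most $3h/\ell+2+\sqrt k$ eigenvalues. All others have distance at least $h$ from $J$. With \eqref{eq:HS} we obtain
\[
 k\int_J\omega\le\sum_i\int_J|e_i|^2w\le\frac{3h}{\ell}+2+\sqrt k+h^{-2}\le kLh .\qedhere
\]
\end{proof}

Next we show that the potential of $\omega$ is almost maximal where $\nu$ lives.

\begin{lemma}\label{lem:EL}
We have $\max_{\mathbb C}U^\omega\le I(\omega,\nu)+Ck^{-1/2}\log k$.
\end{lemma}

\begin{proof}
Let $\tau=k^{-1/2}$ and let $B\subset[0,1]$ satisfy $\int_B\omega\ge2\tau$. Put $\phi=\omega\one_B/\int_B\omega$ and $\xi=\tau(\phi-\nu)$. Since $\tau\phi\le\omega/2\le\nu'$, the four functions $\nu$, $\nu'$, $\nu+\xi$, $\nu'-\xi$ are densities bounded by $3\nu'\le2k^2$.

For each such density $\psi$ we have $H(\psi)=\int\psi\log\psi-\int\psi\log\beta$. The first term lies in $[0,\log(2k^2)]$. The second is linear in $\psi$, and it is finite because $\log(\nu'/\beta)$ and $\nu'\log\nu'$ are bounded on $\{\nu'>0\}$. Hence
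\[
 H(\nu+\xi)+H(\nu'-\xi)\le H(\nu)+H(\nu')+C\log k .
\]
We test $F(k)$ with $\nu+\xi$ and $F(2k)$ with $\nu'-\xi$, and add the two inequalities \eqref{eq:nearmin}. This gives
\begin{align*}
 -C\log k&\le k\big(I(\nu+\xi)-I(\nu)\big)+2k\big(I(\nu'-\xi)-I(\nu')\big)\\
 &=-2kI(\omega,\xi)+3kI(\xi).
\end{align*}
By \eqref{eq:bathtub}, $I(\xi)\le\tau^2(I(\phi)+I(\nu))\le Ck^{-1}\log k$. Consequently
\[
 I(\omega,\phi)\le M\coloneqq I(\omega,\nu)+C\tau\log k,
\]
where $M$ does not depend on $B$.

It follows that $B_0=\{x\in[0,1]:U^\omega(x)>M\}$ has $\int_{B_0}\omega<2\tau$. Split $\omega=\omega_0+\omega_1$ with $\omega_0=\omega\one_{B_0}$. By \eqref{eq:bathtub}, $U^{\omega_0}\le C\tau\log k$. On the closed set $[0,1]\setminus B_0$, which supports $\omega_1$, we have $U^{\omega_1}\le U^\omega\le M$. The maximum principle extends this bound to $\mathbb C$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:interval}(i)]
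The slopes $s_k=(F(2k)-F(k))/k$ are nonnegative and nonincreasing in $k$. Let $k$ be a large power of two satisfying \eqref{eq:good}. Testing $F(k/2)$ with $\nu$ and $F(4k)$ with $\nu'$, and using \eqref{eq:nearmin}, we get
\[
 s_{k/2}-s_{2k}\ge I(\nu)-I(\nu')-Ck^{-1}\log k .
\]
Expanding $\nu'=(\nu+\omega)/2$ shows that
\[
 I(\nu)-I(\nu')=I(\omega,\nu)-I(\omega)+\tfrac34I(\nu-\omega)\ge I(\omega,\nu)-I(\omega).
\]
With Lemma~\ref{lem:EL} we arrive at
\begin{equation}\label{eq:drop}
 s_{k/2}-s_{2k}\ge\max U^\omega-I(\omega)-Ck^{-1/2}\log k .
\end{equation}

By Lemma~\ref{lem:density}, $\tilde\omega(x)=h^{-1}\int_{x-h}^x\omega$ is a density on $[0,2]$ bounded by $L$. It is an average of translates of $\omega$. Thus $\max U^{\tilde\omega}\le\max U^\omega$ and
\[
 I(\omega)-I(\tilde\omega)\le\sup_{x\in[0,1]}\int\log\Big(1+\frac h{|x-y|}\Big)\omega(y)\dd y\le CLh\log k .
\]
For the last estimate, the range $ih\le|x-y|<(i+1)h$ contributes at most $2Lh/i$ for $1\le i\le1/h$. The range $|x-y|<h$ has mass at most $2Lh$ and is handled by \eqref{eq:bathtub} with $R=k^2$.

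We apply Lemma~\ref{lem:edge} to $\tilde\omega$. Since $L\le k^{1/20}$ by \eqref{eq:good}, the error terms are $o(L^{-2})$, and \eqref{eq:drop} becomes
\[
 s_{k/2}-s_{2k}\ge\frac{c_0}{2}\Big(2+\frac{60A\,n_{2k}}{k\log k}\Big)^{-2}.
\]
The left side is summable over all powers of two. Hence $(k\log k/n_{2k})^2$ is summable over those which satisfy \eqref{eq:good}. For the others this term is at most $k^{-1/10}\log^2k$. As $n_m$ is nondecreasing, the first series of the theorem converges. The second follows from $n_m\le\lceil10K_m(\beta)(\log m+1)\rceil$, which is \eqref{eq:chernoff}.
\end{proof}

\section{Application on the unit cube}\label{sec:cube}

\subsection{Tapered targets on the unit interval}

Cutting the target off near the boundary only moves the endpoint, so $K_m$ stays quadratic. We lower it in a sequence of steps instead. The step which serves degree $2^i$ needs a width of about $L_i^{-2}$, and all steps have to fit into the interval. This produces the same series as in Section~\ref{sec:lower}.

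We write $\bar x=\min\{x,1-x\}$. The following lemma is proved in Appendix~\ref{app:taper}.

\begin{lemma}\label{lem:taper}
Let $\mathcal I=\{i_0,i_0+1,\dots\}$ be a finite or infinite set of consecutive positive integers. Let $0<L_i\le2^i$ for $i\in\mathcal I$, with $L_i\le L_{i+1}\le2L_i$ and
\[
 h_i\coloneqq2\sum_{r\in\mathcal I,\ r\ge i}L_r^{-2}\le\frac18 .
\]
Then there is a continuous $w\colon(0,1)\to(0,1]$ such that, with an absolute constant $C$,
\[
 K_{2^i}(w)\le C2^iL_i\quad(i\in\mathcal I)
 \qquad\text{and}\qquad
 \log\frac1{w(x)}\le C\sum_{i\in\mathcal I:\ h_i>\bar x}\frac{2^i}{L_i}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:interval}(ii)]
Put $L_i=c\min_{1\le r\le i}2^{i-r}\Phi(2^{r-1})$ with a small $c>0$. Then $L_i\le2^i$ and $L_i\le L_{i+1}\le2L_i$. By Cauchy condensation,
\[
 \sum_iL_i^{-2}\le2c^{-2}\sum_r\Phi(2^{r-1})^{-2}<\infty .
\]
Take $i_0$ so large that $h_{i_0}\le\delta/4$, and let $\beta=w/\int w$ with $w$ from Lemma~\ref{lem:taper}. Since $w=1$ for $\bar x\ge\delta/4$, we have $\beta\le1+\delta$. For $i\ge i_0$ and $2^{i-1}<m\le2^i$ we get $K_m(\beta)\le C2^iL_i\le2Cc\,m\Phi(m)$. It remains to take $c\le1/(2C)$.
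\end{proof}

\subsection{Tapered targets on the unit cube}

We use two rules. For a product weight, $K_m$ is the product of the univariate constants $K_k$. For finitely many weights $w_a$,
\begin{equation}\label{eq:max}
 K_m\big(\max_aw_a\big)\le\max_aK_m(w_a).
\end{equation}
Indeed, $w=\max_aw_a$ satisfies $N_w\le N_{w_a}$ for all $a$, and at each point $w$ equals one of the $w_a$. So every point of the cube may use its own product weight.

If $0<w\le1$ and $\mathcal D_p(w)$ is sufficiently small in terms of $p$ and $\delta$, then $\int w$ is close to one. The density $\beta=w/\int w$ then satisfies $\beta\le1+\delta$ and $\mathcal D_p(\beta)\le\delta$. It is therefore enough to construct such $w$.

\begin{proof}[Proof of Theorem~\ref{thm:cube}(i)]
For $0<a<1$, apply Lemma~\ref{lem:taper} with $L_i=2^{ai}$ for $i\ge i_0$. Since $h_i\le C_a2^{-2ai}$, we obtain a weight $v_a$ with
\[
 K_k(v_a)=O(k^{1+a})\qquad\text{and}\qquad
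 \log\frac1{v_a(x)}\le C_a\,\bar x^{-(1-a)/(2a)} .
\]
Here $C_a$ does not depend on $i_0$, and $v_a\to1$ pointwise as $i_0\to\infty$.

Since $\gamma>\gamma_*$, we can choose $0<\kappa<1/p$ and $M\in\mathbb N$ with
\[
 \frac1{2\kappa d+1}+\frac1M\le\gamma\qquad\text{and}\qquad\frac1{2\kappa+1}+\frac1M<1 .
\]
Let $\mathcal A$ be the set of $\bm a\in\{1/M,\dots,1-1/M\}^d$ with $\sum_ra_r\le d\gamma$, and put
\[
 w(\bm x)=\max_{\bm a\in\mathcal A}\prod_{r=1}^dv_{a_r}(x_r).
\]
By \eqref{eq:max}, $K_m(w)=O(m^{1+\gamma})$.

Given $\bm x\in(0,1)^d$, let $P=\prod_r\bar x_r$ and write $\bar x_r=P^{\pi_r}$. Then $\pi_r>0$ and $\sum_r\pi_r=1$. Let $a_r$ be $\pi_r/(2\kappa+\pi_r)$ rounded up to a multiple of $1/M$. By concavity, $\sum_r\pi_r/(2\kappa+\pi_r)\le d/(2\kappa d+1)$, so $\bm a\in\mathcal A$. Moreover $(1-a_r)/(2a_r)\le\kappa/\pi_r$, and hence
\[
 0\le\log\frac1{w(\bm x)}\le C\prod_{r=1}^d\bar x_r^{-\kappa}.
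\]
The right side is in $L_p$ and does not depend on $i_0$. By dominated convergence, $\mathcal D_p(w)\to0$ as $i_0\to\infty$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:cube}(ii)]
For each power of two $L\ge4$ there is a weight $0<v_L\le1$ with
\[
 K_k(v_L)\le CkL\qquad\text{and}\qquad
 \log\frac1{v_L(x)}\le\frac{Ck}{L}\,\one_{\{\bar x<2L^{-2}\}} .
\]
For $L\le k$ this is Lemma~\ref{lem:taper} with the single index $i=\lceil\log_2k\rceil$. For $L>k$ take $v_L\equiv1$.

For $R\ge1$, let $w$ be the maximum of the products $\prod_rv_{L_r}(x_r)$ with $\prod_rL_r\le8^dR$. By \eqref{eq:max}, $K_m(w)\le CmR$.

Let $0<\tau\le R^{-1/d}$, and suppose that $\prod_r\max\{\bar x_r,\tau^2\}\ge R^{-2}$. The powers of two $L_r$ with $4\le L_r\max\{\bar x_r,\tau^2\}^{1/2}<8$ are then admissible. The factors with $\bar x_r\ge\tau^2$ equal one, and the others have $L_r\ge4/\tau$. Hence $\log(1/w(\bm x))\le C_1k\tau$.

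For $\tau=R^{-1/d}$ this holds at every point. For smaller $\tau$, Markov's inequality with $s=p/(4d)$ gives
\[
 \big|\{\log(1/w)>C_1k\tau\}\big|
 \le R^{-2-2s}\Big(\int_0^1\max\{\bar x,\tau^2\}^{-1-s}\dd x\Big)^d
 \le CR^{-2-2s}\tau^{-p/2}.
\]
Therefore
\[
 \mathcal D_p(w)\le Ck^pR^{-2-2s}\int_0^{R^{-1/d}}\tau^{p/2-1}\dd\tau\le Ck^pR^{-2-p/d}.
\]
This is as small as required if $R$ is a large constant multiple of $m^{\gamma_*}$.
\end{proof}

\subsection{Lower bounds on the unit cube}

We need the Remez inequality of Brudnyi and Ganzburg \cite{BG73}. For a convex body $Q\subset\mathbb R^d$, a subset $E\subset Q$ of positive measure, and a polynomial $P$ of total degree at most $r$,
\begin{equation}\label{eq:remez}
 \sup_Q|P|\le\big(4d|Q|/|E|\big)^r\sup_E|P| .
\end{equation}
With it we show that many polynomials concentrate at a corner unless the target is very small there.

\begin{lemma}\label{lem:corner}
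There is $A=A(d)$ with the following property. Let $j,l\in\mathbb N$ satisfy $2jl\le k$ and $l\le e^j$. Put $Q=[0,l^{-2}]^d$ and $Q^*=[0,Al^{-2}]^d$, and suppose that $\beta\ge e^{-j}$ on at least half of $Q$. Then there is a space $W\subset V_m$ of real polynomials with $\dim W=j^d$ and
\[
 |g(\bm x)|\le e^{-j}\|g\|_\beta\qquad\text{for all }g\in W,\ \bm x\in D\setminus Q^* .
\]
\end{lemma}

\begin{proof}
Define the polynomial $\varphi$ of degree $l-1$ by
\[
 \varphi(\sin^2\vartheta)=\Big(\frac{\sin l\vartheta}{l\sin\vartheta}\Big)^2 .
\]
Then $0\le\varphi(x)\le1/\max\{1,l^2x\}$ on $[0,1]$, and $\varphi\ge4/\pi^2>1/3$ on $[0,l^{-2}]$. Let $W$ consist of all
\[
 g(\bm x)=P(\bm x)\prod_{r=1}^d\varphi(x_r)^{2j}\qquad\text{with real }P\in\Pi_j^{\otimes d}.
\]
Their degree in each variable is less than $2jl\le k$.

Normalize $\sup_Q|P|=1$. Chebyshev's extremal inequality in each variable gives $|P(\bm x)|\le\prod_r(4\max\{1,l^2x_r\})^j$. Hence $|g|\le4^{dj}A^{-j}$ on $D\setminus Q^*$.

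By \eqref{eq:remez}, we have $|P|\ge(16d)^{-dj}$ on at least three quarters of $Q$. On at least one quarter of $Q$ we also have $\beta\ge e^{-j}$. Using $l\le e^j$, we obtain
\[
 \|g\|_\beta^2\ge\tfrac14l^{-2d}\,3^{-4dj}(16d)^{-2dj}e^{-j}\ge C_d^{-2j}.
\]
The claim follows with $A=e4^dC_d$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:cube}(ii)]
As $K_m\ge m$, we may assume that $k$ is large. Put
\begin{equation}\label{eq:jl}
 l=\lfloor c_1k^{\gamma_*}\rfloor\qquad\text{and}\qquad j=\lfloor k/(2l)\rfloor .
\end{equation}
Then $j^pl^{-2d}\ge4^{-p}c_1^{-2d-p}\ge2\delta$ if $c_1$ is small. So $|\{\beta<e^{-j}\}|\le\delta j^{-p}\le|Q|/2$, and Lemma~\ref{lem:corner} applies.

Each member of an orthonormal basis of $W$ has $\int_{Q^*}|g|^2\beta\ge1-e^{-2j}\ge1/2$. Summing over the basis, we get
\[
 K_m(\beta)\ge\frac{j^d}{2|Q^*|}\ge c\,(kl)^d\ge c'm^{1+\gamma_*}.\qedhere
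\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:methods}]
Take $j,l$ from \eqref{eq:jl} and $W$ from Lemma~\ref{lem:corner}. If $c$ is small, then $n|Q^*|\le e^{-2}j^d$. The probability that $Q^*$ contains $j^d$ or more samples is then at most $(en|Q^*|/j^d)^{j^d}\le e^{-j^d}$. Otherwise some $g\in W$ with $\|g\|_\beta=1$ vanishes at all samples in $Q^*$. In that case the form
\[
 G(g)=\sum_{i=1}^ng(\bm x^i)^2
\]
on $W$ has a unit eigenvector $g_0$ with eigenvalue at most $ne^{-2j}$.

Draw $f$, independently of points and noise, from the centred Gaussian distribution on $W$ with covariance $\sigma^2e^{2j}\,\mathrm{Id}$. Given the points and the data, $f$ is Gaussian with inverse covariance $\sigma^{-2}(e^{-2j}\,\mathrm{Id}+G)$. So $\langle f,g_0\rangle_\beta$ has conditional variance at least $\sigma^2e^{2j}/(n+1)$. Since $\|f-\hat f\|_\beta\ge|\langle f-\hat f,g_0\rangle_\beta|$, bounding the Gaussian density by its maximum yields
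\[
 \PP\big(\|f-\hat f\|_\beta^2<\sigma^2e^{j}\big)\le e^{-j^d}+\sqrt{n+1}\,e^{-j/2}.
\]
We have $j\ge c\,m^{2/(2d+p)}$, so the right side is less than $0.1$ for large $m$. This bound holds on average over $f$, and hence for some fixed $f\in W$.
\end{proof}

\appendix
\section{Calculations for the tapered weight}\label{app:taper}

We use two bounds for $P\in\Pi_r$ and an interval $J=[a,b]$:
\begin{align}
 |P(x)|^2&\le\frac{Cr}{\sqrt{(x-a)(b-x)}}\int_J|P|^2&&\text{for }a<x<b,\label{eq:inside}\\
 |P(x)|^2&\le\frac{r^2}{b-a}\exp\Big(4r\sqrt{\frac{a-x}{b-a}}\Big)\int_J|P|^2&&\text{for }x\le a.\label{eq:outside}
\end{align}
Both follow by expanding $P$ in Legendre polynomials $P_i$. These satisfy $\sqrt{1-y^2}\,P_i(y)^2\le C/(2i+1)$ for $|y|\le1$ and $|P_i(y)|\le(|y|+\sqrt{y^2-1})^i$ for $|y|\ge1$, cf.\ \cite[Thm.~7.3.3 and Sec.~4.8]{Szego}.

\begin{proof}[Proof of Lemma~\ref{lem:taper}]
\textbf{Step 1.} We define the weight. For an integer $l\ge4$ and the Chebyshev polynomial $T_l$, let
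\[
 q_l(x)=\frac34-\frac14T_l\Big(1+\frac2{l^2}-4x\Big),\qquad
 t_l=\frac1{2l^2}+\frac12\sin^2\frac\pi{2l}<\frac2{l^2}.
\]
Since $T_l(1+2l^{-2})\le\cosh2<4$, we have $|q_l|\le1/2$ on $[0,1/(2l^2)]$. On $[1/(2l^2),t_l]$ the polynomial $q_l$ increases from $1/2$ to $1$, and $|q_l|\le1$ on $[0,1/2]$. Let $\chi_l$ equal $q_l$ on $[1/(2l^2),t_l]$, equal $1/2$ to the left of this interval, and equal $1$ to the right. Then $\chi_l$ is continuous and nondecreasing, and $|q_l|\le\chi_l$ on $[0,1/2]$.

Put
\[
 l_i=\lceil L_i\rceil,\qquad j_i=\Big\lceil\frac{8\cdot2^i}{L_i}\Big\rceil,\qquad
 a_i=2\sum_{r\in\mathcal I,\ r>i}l_r^{-2},\qquad b_i=a_i+\frac1{2l_i^2}.
\]
We use the formula for $a_i$ also for $i=i_0-1$, and we set $b_{i_0-1}=1/2$. If $\mathcal I$ has a last element $i_1$, we set $b_{i_1+1}=0$. Define
\[
 w(x)=\prod_{i\in\mathcal I}\chi_{l_i}(\bar x-a_i)^{2j_i}.
\]
The $i$-th factor takes its minimum $4^{-j_i}$ for $\bar x\le b_i$ and equals $1$ for $\bar x\ge a_{i-1}$. As $a_{i-1}\le h_i$ and $j_i\le9\cdot2^i/L_i$, the bound on $\log(1/w)$ follows. By symmetry, it remains to estimate $wN_w(\Pi_k,\cdot)$ on $(0,1/2]$.

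\textbf{Step 2.} For $i\in\mathcal I$ and $b_i\le x\le b_{i-1}$ we claim
\begin{equation}\label{eq:zoneA}
 w(x)N_w(\Pi_k,x)\le C(k+j_il_i)\,l_i .
\end{equation}
Let $a=\max\{a_i,x-t_{l_i}\}$, $J=[a,a+1/4]$, and $q(y)=q_{l_i}(y-a)^{j_i}$. Note that $J\subset[0,3/4]$ and that all factors of $w$ equal $1$ on $[1/8,7/8]$. On $J$, the $i$-th factor is at least $q^2$, with equality at $x$. The factors with larger index equal $1$ on $J$, and those with smaller index take their minimum at $x$. Thus
\[
 w(y)\ge w(x)\,q(y)^2/q(x)^2\qquad\text{for }y\in J .
\]
For $g\in\Pi_k$ we apply \eqref{eq:inside} to $P=qg$. Since $1/(2l_i^2)\le x-a\le1/8$, this gives \eqref{eq:zoneA}.

\textbf{Step 3.} For $i\in\mathcal I$ and $b_{i+1}<x\le b_i$, we use $J=[a_{i-1},1-a_{i-1}]$. On $J$ we have $w\ge4^{j_i}w(x)$. Further, $|J|\ge3/4$ and $a_{i-1}-x\le4l_i^{-2}$. So \eqref{eq:outside} gives
\begin{equation}\label{eq:zoneB}
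 w(x)N_w(\Pi_k,x)\le2k^2\,4^{-j_i}e^{10k/l_i}.
\end{equation}

\textbf{Step 4.} Let $k=2^s$ with $s\in\mathcal I$. On $[b_s,1/2]$ we use \eqref{eq:zoneA} with $i\le s$. There $j_il_i\le18k$ and $l_i\le2L_s$, so the bound is $CkL_s$. On $(0,b_s]$ we use \eqref{eq:zoneB} with $i\ge s$. Since $8\log4>11$ and $2^i/L_i$ is nondecreasing, the bound is at most
\[
 2k^2e^{-2^i/L_i}\le2k^2e^{-k/L_s}\le2kL_s .\qedhere
\]
\end{proof}

\end{document}
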